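\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\Pro}{\mathcal{P}_2(\R^d)}
\newcommand{\PO}{\mathcal{P}(\Omega)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Memory lower bounds for the Mortensen observer\\ on the space of probability measures}
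\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morange's Mortensen observer on the Wasserstein space is obtained by propagating a value function over the whole space of probability measures. We ask whether a small statistic can replace this function, as it does in the Kalman filter. We work in the direct analogue of the Kalman setting: no drift, a fixed quadratic prior, and the squared Wasserstein distance to observed measures supported in a cube of $\R^d$. For $d=1$, bounded memory suffices at any fixed accuracy. For every $d\ge2$, there is a fixed accuracy that no recursive filter, even a randomized one, can guarantee on all sequences of $n$ observations with fewer than $c\,n/(\log n)^7$ bits. The hard observations have $O(\log n)$ atoms, so storing all of them is optimal up to logarithmic factors.

We also determine the metric entropy of the normalized value functions in this setting. It is of order $\varepsilon^{-1/2}$ for $d=1$, and it is $\exp(\Theta(\varepsilon^{-d/2}))$ for $d\geq2$. The results hold both in continuous time and for the semi-Lagrangian scheme with any fixed time step.
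\end{abstract}

\tableofcontents

\section*{Introduction}

A filter is useful because it allows past observations to be discarded. The minimum-energy estimator of Mortensen \cite{Mor68} summarizes them in a value function, which solves a Hamilton-Jacobi-Bellman (HJB) equation. For linear systems with quadratic costs this function is quadratic, and one recovers the Kalman-Bucy filter, whose state has a size independent of the horizon \cite{KB61,Wil04}. For nonlinear systems, one may discretize the value function \cite{Moi18}, expand it in a max-plus basis \cite{FM00}, or approximate the observer by higher order extended Kalman filters \cite{BRS26}.
\medbreak
Morange \cite{Mor26} recently extended this estimator to states in the Wasserstein space $(\Pro,\W_2)$. That work studies the associated HJB equation and introduces a semi-Lagrangian scheme, whose prediction and correction steps generalize those of the Kalman filter. Each step acts on a function of a probability measure, and the design of algorithms, for instance with particles or entropic regularization, is left open there. One of its model observation costs is $\frac12\W_2^2(\mu,\rho^{\mathrm{obs}}(t))$. In a Hilbert space, this cost would lead to an exponential moving average of the observations. If the value function can be replaced by something small, this is the first case in which to expect it.
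\medbreak
Several obstructions are known for related problems. Some stochastic filtering problems with nonlinear sensors have no exact finite-dimensional filter \cite{HMS83,CM84}. For uniformly convex Hamilton-Jacobi equations on $\R^N$, the solutions issued from a bounded class of Lipschitz data have metric entropy of order $\varepsilon^{-N}$ in $W^{1,1}$ \cite{ACN16}. The static counterpart of our problem is the Wasserstein barycenter \cite{AC11}. It is NP-hard to compute when the dimension is part of the input \cite{AB22}, but computable in polynomial time in any fixed dimension \cite{AB21}. None of these results bounds the memory of an approximate observer on $\Pro$, and we know of no earlier bound of this kind.
\medbreak
We consider the cost above, with no drift, a fixed quadratic prior and observations supported in a cube. Our first result is that, for $d\ge2$, the past essentially cannot be discarded. To reach a certain fixed accuracy after $n$ observations, every filter needs $n/(\log n)^{O(1)}$ bits in the worst case. The bound is unconditional, and it does not depend on how the filter represents its state. It is not caused by a degenerate minimum or by a complicated output either. In our examples the final value function grows quadratically, up to an error $O(1/n)$, away from one of two fixed measures with four atoms, and the filter only has to tell which one.
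\medbreak
Our second result measures the size of a single value function. Describing it to accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-d/2}))$ bits in the worst case when $d\ge2$, against $\Theta(\varepsilon^{-1/2})$ bits when $d=1$. The prior is fixed, so all of this complexity is produced by the observations.
\medbreak
The proofs rest on two constructions. First, observations carried by each coordinate axis in turn determine the marginals of the state. They leave the coupling of these marginals free, but make it costly to change. Second, we impose exponentially many linear inequalities on this coupling by means of optimal transport problems in the same dimension $d$. The remaining tools are borrowed. The multi-marginal formulation follows \cite{GS98,AC11,Pas13}, and the upper bound on the entropy is a max-plus expansion in the spirit of \cite{FM00}. The final reduction uses the index problem of communication complexity \cite{KNR99}. Encoding an index by one of many nearly orthogonal vectors is a known device for streaming problems in high dimension, see \cite{AS15}.
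\medbreak
\textbf{Organization of the paper.} Section 1 collects the classical facts we use. Section 2 describes the problem and states the two theorems. Section 3 gives a representation of the value function, the one-dimensional case and the upper bounds. Sections 4 and 5 contain the two constructions, and Section 6 derives the lower bounds from them.

\section{Background on the Kalman filter, optimal transport and metric entropy}

We fix $d\ge1$ and $\tau>0$, and set $\Omega=[-1,1]^d$. The letters $c,C$ denote positive constants which depend only on $d$ and $\tau$ and may change from line to line.

\subsection{The Kalman filter as a minimum-energy estimator}

We treat a continuous model (C) and a discrete model (D) together. Their parameters are as follows, where $\omega$ is a measure on $\R$.
\[
\begin{array}{c|ccccc}
 & p & \lambda & \kappa & \gamma & \omega\\ \hline
\text{(C)} & 1 & e^{-\tau} & \tau & \tau^2/2 & \text{Lebesgue measure}\\[2pt]
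\text{(D)} & \frac12\big(\tau+\sqrt{\tau^2+4}\big) & (1+\tau p)^{-1} & (1-\lambda)/\sqrt\lambda & \tau\frac{1-\lambda}{1+\lambda} & \sum_{k\in\mathbb Z}\delta_{k-1/2}
\end{array}
\]
In both cases $0<\lambda<1$, the measure $\omega$ is $1$-periodic, and each \emph{slot} $I_k=(k-1,k]$ has mass one. Given a measurable $y:(0,n]\to\Omega$, the energy of a path is
\begin{align*}
\text{(C)}\qquad&\frac p2|x(0)|^2+\frac12\int_0^{n\tau}\big(|\dot x(t)|^2+|x(t)-y_{t/\tau}|^2\big)\,\dr t,\\
\text{(D)}\qquad&\frac p2|x_0|^2+\sum_{k=1}^n\Big(\frac1{2\tau}|x_k-x_{k-1}|^2+\frac\tau2|x_k-y_{k-1/2}|^2\Big).
\end{align*}
The weight $p$ is the stationary solution of the Riccati equation.

\begin{lemma}\label{KALMAN}
The least energy of a path ending at $x$ is attained by a path which depends linearly on $(x,y)$. It equals
\[
\frac p2|x-\hat x|^2+\frac\tau2\int_0^n|y_s|^2\,\omega(\dr s)-\frac\gamma2\int_0^n\!\!\int_0^n G(s,s')\,y_s\cdot y_{s'}\,\omega(\dr s)\omega(\dr s'),
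\]
where
\[
\hat x=\kappa\int_0^n\lambda^{n-s}y_s\,\omega(\dr s)\in\Omega,\qquad G(s,s')=\lambda^{|s-s'|}+\lambda^{2n-s-s'}.
\]
\end{lemma}

\begin{proof}
In (C), let $m$ solve $\dot m=y_{t/\tau}-m$ with $m(0)=0$, so that $m(n\tau)=\hat x$. Then
\[
|\dot x|^2+|x-y|^2=\frac{\dr}{\dr t}|x-m|^2+|y-m|^2+|\dot x-(x-m)|^2,
\]
and the least energy is $\frac12|x-\hat x|^2+\frac12\int_0^{n\tau}|y_{t/\tau}-m(t)|^2\dr t$. In (D), let $m_k=\lambda m_{k-1}+(1-\lambda)y_{k-1/2}$ with $m_0=0$, so that $m_n=\hat x$. Since $p\lambda+\tau=p$, completing squares shows by induction that the least energy is $\frac p2|x-\hat x|^2+\frac{\lambda\tau}2\sum_k|y_{k-1/2}-m_{k-1}|^2$. In both cases, the formula follows by inserting the explicit expression of $m$ and expanding the square.
\end{proof}

We will often use that $\lambda^{|s-s'|}\le G(s,s')\le2\lambda^{|s-s'|}$.

\subsection{Optimal transport and metric entropy}

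We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. For $\mu,\zeta\in\PO$, let $\Cor(\mu,\zeta)$ be the maximum of $\E[Z\cdot U]$ over all couplings of $Z\sim\mu$ and $U\sim\zeta$. Thus $\W_2^2(\mu,\zeta)=\int|z|^2\dr(\mu+\zeta)-2\Cor(\mu,\zeta)$. Gluing couplings gives
\begin{equation}\label{CORLIP}
|\Cor(\mu,\zeta)-\Cor(\mu',\zeta)|\le2d\,\|\mu-\mu'\|.
\end{equation}
The $\varepsilon$-entropy of a set of functions is the base-two logarithm of the least number of balls of radius $\varepsilon$, for the uniform norm, which cover it. Let $\mathcal C$ be the compact convex set of convex $\sqrt d$-Lipschitz functions on $\Omega$ that vanish at $0$. We use the following classical results.
\begin{itemize}
\item \emph{Kantorovich duality} \cite[Theorem 5.10]{Vil09}. With $\phi^*(y)=\max_{x\in\Omega}(x\cdot y-\phi(x))$, one has $\Cor(\mu,\zeta)=\min_{\phi\in\mathcal C}\big(\int\phi\,\dr\mu+\int\phi^*\dr\zeta\big)$.
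\item \emph{Superposition principle} \cite[Theorem 8.2.1]{AGS08}. A narrowly continuous solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ with finite kinetic energy is the family of marginals of a random absolutely continuous path with $\dot X_t=v_t(X_t)$.
\item \emph{Minimax theorem} \cite{Fan53}. If $\mathcal K$ is a convex set and $f:\mathcal C\times\mathcal K\to\R$ is continuous and concave in its first variable and convex in its second, then $\inf_{\mathcal K}\max_{\mathcal C}f=\max_{\mathcal C}\inf_{\mathcal K}f$.
\item \emph{Bronshtein's theorem} \cite{Bro76}. On a cube of $\R^d$, the convex functions with a given Lipschitz bound that vanish at a given point have $\varepsilon$-entropy of exact order $\varepsilon^{-d/2}$ as $\varepsilon\to0$.
\item \emph{Sums of random signs} \cite[Chapter 2]{BLM13}. If $\xi$ is uniform on $\{\pm1\}^K$ and $w_1,\dots,w_M\in\{\pm1\}^K$, then
\begin{equation}\label{SIGNS}
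\Pb(|\xi\cdot w_1|>K/2)\le2e^{-K/8},\qquad \E\max_{m\le M}\xi\cdot w_m\le\sqrt{2K\log M}.
\end{equation}
\end{itemize}

\section{The filtering problem and its memory cost}

A \emph{record} is a finite sequence $\bm\eta=(\eta_1,\dots,\eta_n)$ in $\PO$. In model (C), the measure $\eta_k$ is observed during the $k$-th time interval of length $\tau$, and the value function is
\[
\V^{\bm\eta}(\mu)=\inf\left\{\frac p2\int|x|^2\dr\rho_0+\frac12\int_0^{n\tau}\Big(\|v_t\|^2_{L^2(\rho_t)}+\W_2^2(\rho_t,\eta_{\lceil t/\tau\rceil})\Big)\dr t\right\}.
\]
The infimum runs over curves in $AC^2(0,n\tau;\Pro)$ with $\partial_t\rho+\nabla\cdot(\rho v)=0$ and $\rho_{n\tau}=\mu$. In model (D), it is
\[
\V^{\bm\eta}(\mu)=\inf_{\rho_n=\mu}\left\{\frac p2\int|x|^2\dr\rho_0+\sum_{k=1}^n\Big(\frac1{2\tau}\W_2^2(\rho_{k-1},\rho_k)+\frac\tau2\W_2^2(\rho_k,\eta_k)\Big)\right\}.
\]
These are the value function of \cite[Section 2]{Mor26} and the scheme of \cite[Section 5]{Mor26}, for a quadratic prior, no drift and the squared Wasserstein observation cost. The Mortensen observer is a minimizer of $\V^{\bm\eta}$. We set $\Vb^{\bm\eta}=\V^{\bm\eta}-\inf\V^{\bm\eta}$. All statements below hold for both models.

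\begin{definition}
A measure $\mu$ is an \emph{$\varepsilon$-estimate} for $\bm\eta$ if there exists $\mu'\in\Pro$ with $\W_2(\mu,\mu')\le\varepsilon$ and $\Vb^{\bm\eta}(\mu')\le\varepsilon$.
\end{definition}

This covers both the measures close to an observer and the almost minimizers of the value function.

\begin{definition}
A \emph{filter} with horizon $n$ and $S$ bits of memory consists of a state $M_0\in\{0,1\}^S$ and of arbitrary maps $\Phi_1,\dots,\Phi_n,\Psi$. It computes $M_k=\Phi_k(M_{k-1},\eta_k)\in\{0,1\}^S$ and returns $\Psi(M_n)\in\Pro$. A \emph{randomized filter} is a filter drawn at random, independently of the record.
\end{definition}

Only what is kept between two observations is counted. Computing time, working space and random bits are free.

\begin{theorem}\label{MEMORY}
\begin{enumerate}
\item Let $d=1$. For every $\varepsilon>0$ there is an $S$ such that, for every $n$, some filter with $S$ bits returns an $\varepsilon$-estimate for all records of length $n$.
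\item Let $d\ge2$. There exist $\varepsilon_0,c,C>0$, depending only on $d$ and $\tau$, with the following property. Let $n\ge C$. Assume that a randomized filter with $S$ bits returns an $\varepsilon_0$-estimate with probability at least $2/3$, for each record of $n$ measures having at most $C\log n$ atoms each. Then
\[
S\ge\frac{c\,n}{(\log n)^{1+12/d}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For such records the lower bound is optimal up to the power of the logarithm. Rounding positions and masses to $O(\log n)$ binary digits moves each $\eta_k$ by at most $n^{-2}$ in $\W_2$, and hence changes $\V^{\bm\eta}$ by $O(1/n)$ on $\PO$. Storing the rounded record takes $O(n\log^2n)$ bits.
\end{remark}

Let $\mathcal H(\varepsilon)$ be the $\varepsilon$-entropy of the set of all functions $\Vb^{\bm\eta}$, restricted to $\PO$, where $\bm\eta$ runs over the records of all lengths.

\begin{theorem}\label{ENTROPY}
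For all small enough $\varepsilon>0$,
\begin{align*}
c\,\varepsilon^{-1/2}&\le\mathcal H(\varepsilon)\le C\varepsilon^{-1/2}&&\text{if }d=1,\\
\exp\big(c\,\varepsilon^{-d/2}\big)&\le\mathcal H(\varepsilon)\le\exp\big(C\varepsilon^{-d/2}\big)&&\text{if }d\ge2.
\end{align*}
\end{theorem}

The upper bound does not conflict with Theorem \ref{MEMORY}. At any given time, the value function has an approximate description whose size does not depend on $n$. For $d\ge2$ and small $\varepsilon$, such a description cannot be updated from the previous one and the new observation.

\section{Properties of the value function}

\subsection{A multi-marginal formula}

A jointly measurable process $(Y_s)_{0<s\le n}$ with values in $\Omega$ is \emph{admissible} if $Y_s\sim\eta_{\lceil s\rceil}$ for $\omega$-almost every $s$. We set $\hat X=\kappa\int_0^n\lambda^{n-s}Y_s\,\omega(\dr s)$. From now on, integrals in $s$ and $s'$ are taken with respect to $\omega$, which we omit.

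\begin{lemma}\label{LAGRANGE}
For every $\mu\in\Pro$, $\V^{\bm\eta}(\mu)$ is the infimum of
\[
\mathcal I(X,Y)=\frac\tau2\sum_{k=1}^n\int|y|^2\dr\eta_k+\frac p2\E|X-\hat X|^2-\frac\gamma2\iint G(s,s')\,\E[Y_s\cdot Y_{s'}]
\]
over all $X\sim\mu$ and all admissible $Y$ defined on a common probability space.
\end{lemma}

\begin{proof}
Given $(X,Y)$, take the random optimal path of Lemma \ref{KALMAN}. Its mean energy is $\mathcal I(X,Y)$, and its marginals form a competitor for $\V^{\bm\eta}(\mu)$ whose cost is not larger.

Conversely, take a competitor for $\V^{\bm\eta}(\mu)$. In (D), glue optimal plans between $\rho_{k-1}$ and $\rho_k$ and between $\rho_k$ and $\eta_k$. In (C), take the path $X_t$ given by the superposition principle, and select optimal plans between $\rho_t$ and $\eta_{\lceil t/\tau\rceil}$ measurably in $t$ \cite[Corollary 5.22]{Vil09}. By disintegration, we realize them as the laws of $(X_t,Y_{t/\tau})$, where $Y_{t/\tau}$ is a measurable function of $t$, $X_t$ and one independent uniform variable. In both cases we obtain a random path whose mean energy equals the cost of the competitor. By Lemma \ref{KALMAN}, this is at least $\mathcal I(X,Y)$, where $X$ is the endpoint.
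\end{proof}

In particular, adding copies of $\delta_0$ at the beginning of a record does not change its value function.

A mixture of admissible processes is admissible. The possible laws of $\hat X$ therefore form a convex set $\mathcal K\subset\PO$. Minimizing first at a given law of $\hat X$, we get
\begin{equation}\label{INFCONV}
\V^{\bm\eta}(\mu)=\inf_{\hat\rho\in\mathcal K}\Big\{\mathcal G(\hat\rho)+\frac p2\W_2^2(\mu,\hat\rho)\Big\},
\end{equation}
where $\mathcal G$ is bounded and convex with respect to mixtures. Hence $\V^{\bm\eta}$ is continuous on the compact set $\PO$. Projecting $\mu$ onto $\Omega$ does not increase \eqref{INFCONV}, so the infimum of $\V^{\bm\eta}$ over $\Pro$ is attained in $\PO$.

We write $\osc$ for the supremum minus the infimum, and evaluate value functions on $\PO$. Since normalized value functions have minimum zero,
\begin{equation}\label{OSC}
\tfrac12\osc(\V^{\bm\eta}-\V^{\bm\eta'})\le\|\Vb^{\bm\eta}-\Vb^{\bm\eta'}\|_\infty\le\osc(\V^{\bm\eta}-\V^{\bm\eta'}).
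\end{equation}

\begin{lemma}\label{NONEXP}
Appending the same record to $\bm\eta$ and $\bm\eta'$ does not increase $\osc(\V^{\bm\eta}-\V^{\bm\eta'})$.
\end{lemma}

\begin{proof}
Pushing a competitor forward by the projection onto $\Omega$ does not increase its cost. By the Bellman principle \cite[Lemma 3.1 and Section 5.1]{Mor26}, the new value at $\mu\in\PO$ is thus $\inf_{\rho\in\PO}\{\V^{\bm\eta}(\rho)+\mathcal A(\rho,\mu)\}$, where $\mathcal A$ depends only on the appended record. This operation is monotone and commutes with the addition of constants.
\end{proof}

\subsection{The one-dimensional case}

\begin{proof}[Proof of Theorems \ref{MEMORY} and \ref{ENTROPY} for $d=1$]
Up to terms fixed by the marginals, $\mathcal I(X,Y)$ equals
\[
-p\,\E[X\hat X]-\frac12\iint\big(\gamma G(s,s')-p\kappa^2\lambda^{2n-s-s'}\big)\E[Y_sY_{s'}].
\]
The kernel is $\gamma(\lambda^{|s-s'|}-\lambda^{2n-s-s'})$ in (C) and $\gamma(\lambda^{|s-s'|}-\lambda^{2n-1-s-s'})$ in (D), so it is nonnegative $\omega\otimes\omega$-almost everywhere. All correlations are maximized at once by taking $X$ and the $Y_s$ to be quantile functions of a single uniform variable. Writing $q_\mu$ for the quantile function of $\mu$, we obtain
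\[
\Vb^{\bm\eta}(\mu)=\frac p2\|q_\mu-\hat q_n\|^2_{L^2(0,1)},\qquad\hat q_k=\lambda\hat q_{k-1}+(1-\lambda)q_{\eta_k},\quad\hat q_0=0.
\]
Run this recursion, rounding after each step to a finite $(1-\lambda)\varepsilon$-net of $\PO$ which contains $\delta_0$. The error in $\W_2$ never exceeds $\varepsilon$, which proves the first part of Theorem \ref{MEMORY}.

Next, let $\varphi^{\bm\eta}(r)=\int_0^r\hat q_n$. The quantile functions of measures in $\PO$ are exactly the averages of the functions $\sgn(\cdot-r)$, $r\in[0,1]$. It follows that $\osc(\V^{\bm\eta}-\V^{\bm\eta'})=2p\osc(\varphi^{\bm\eta}-\varphi^{\bm\eta'})$. Each $\varphi^{\bm\eta}$ is convex, $1$-Lipschitz and zero at $0$. Conversely, every convex $(1-\lambda)$-Lipschitz function vanishing at $0$ arises for $n=1$. We conclude by \eqref{OSC} and Bronshtein's theorem.
\end{proof}

\subsection{An upper bound on the entropy}

\begin{proof}[Proof of the upper bound in Theorem \ref{ENTROPY} for $d\ge2$]
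We insert Kantorovich duality in \eqref{INFCONV}. The map $\phi\mapsto\phi^*$ is convex and $1$-Lipschitz for the uniform norm, so the minimax theorem applies. For $\mu\in\PO$, it gives
\[
\Vb^{\bm\eta}(\mu)=\frac p2\int|x|^2\dr\mu+\max_{\phi\in\mathcal C}\Big\{\Theta(\phi)-p\int\phi\,\dr\mu\Big\},
\]
where
\[
\Theta(\phi)=\inf_{\hat\rho\in\mathcal K}\Big\{\mathcal G(\hat\rho)+p\int\big(\tfrac12|y|^2-\phi^*(y)\big)\dr\hat\rho\Big\}-\inf\V^{\bm\eta}.
\]
The function $\Theta$ is $p$-Lipschitz on $\mathcal C$. Evaluating the formula at a minimizer shows that $|\max\Theta|\le C$, and hence $|\Theta|\le C$. By Bronshtein's theorem, $\mathcal C$ has an $\varepsilon$-net with at most $\exp(C\varepsilon^{-d/2})$ points. The values of $\Theta$ on this net, rounded to multiples of $\varepsilon$, determine $\Vb^{\bm\eta}$ up to $C\varepsilon$. Each of them takes $C\log(1/\varepsilon)$ bits.
\end{proof}

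\section{Storing a coupling in the value function}

From now on $d\ge2$. In Lemma \ref{LAGRANGE}, observations carried by different coordinate axes do not interact. If we observe the axes in turn, an optimal process keeps each coordinate constant in time, while the joint law of the coordinates remains arbitrary. We use this joint law as a memory, and act on it through a few additional observations of small amplitude.

Let $0<\ell<1$. Let $\alpha_1,\dots,\alpha_d$ be probability measures with supports $\Lambda_i\subset\{z\in\ell\mathbb Z:\frac14\le|z|\le1\}$. We set $\Lambda=\prod_i\Lambda_i$, and denote by $\Pi$ the set of probability measures on $\Lambda$ with marginals $\alpha_1,\dots,\alpha_d$. We also fix an integer $g\ge1$ and $0<\delta\le1$, and put
\[
\beta_i=\frac{\lambda^d}{\lambda^i+\lambda^{2d+1-i}}\in(0,1).
\]
A \emph{period} is a block of $2d+1$ slots. Its central slot is called \emph{free}, and the two slots at distance $i$ from it are \emph{slots of axis $i$}. A \emph{frame} is a block of $2g+1$ periods, of one of two kinds.
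\begin{itemize}
\item In a \emph{working frame} with \emph{message} $\zeta\in\PO$, each slot of axis $i$ carries the law of $\beta_iZe_i$ with $Z\sim\alpha_i$. The central slot of the frame carries $(\delta\,\id)_\#\zeta$, and the other free slots carry $\delta_0$.
\item In an \emph{erasing frame}, each slot of axis $i$ carries the law of $\beta_i\sgn(Z)e_i$ with $Z\sim\alpha_i$. All free slots carry $\delta_0$.
\end{itemize}
An erasing frame preserves only the signs of the coordinates. Let $H_i\subset\R$ be the union of the slots $I_k$ with $k\equiv d+1\pm i$ modulo $2d+1$, and define
\[
b_i=\kappa\beta_i\int_{H_i\cap(-\infty,0]}\lambda^{-s}>0,\qquad\pi(z)=(b_1\sgn z_1,\dots,b_d\sgn z_d).
\]
The map $\pi$ depends only on $d$ and $\tau$.

\begin{lemma}\label{REDUCTION}
There exist $\bar a,c_0,c_1,C>0$, depending only on $d$ and $\tau$, with the following property. Assume that:
\begin{enumerate}
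\item $\delta\le c_0\ell^2$;
\item $\bm\eta$ is a record of length $n$ made of frames, at least one of which is working, and the last of which is erasing;
\item each working frame $f$, with message $\zeta^f$, is assigned a measure $\bar\mu_f\in\Pi$;
\item $\pi_\#\bar\mu_f$ does not depend on $f$, and $\bar\mu_f=\bar\mu_{f+1}$ whenever $f$ and $f+1$ are both working.
\end{enumerate}
Then, for every $\mu\in\Pro$, there exist measures $\mu_f\in\Pi$ such that
\begin{equation}\label{RED}
\begin{aligned}
\Vb^{\bm\eta}(\mu)+Cn\lambda^g\ge{}&c_1\max_f\W_2^2(\mu,\pi_\#\mu_f)+c_1\ell^2\sum_f\|\mu_f-\mu_{f+1}\|\\
&+\bar a\delta\sum_f\big(\Cor(\bar\mu_f,\zeta^f)-\Cor(\mu_f,\zeta^f)\big).
\end{aligned}
\end{equation}
Here $f$ runs over the working frames, and in the first sum $f+1$ must be working too.
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and let $Y$ be admissible. We write $Y_s=\beta_iZ_se_i$ on the slots of axis $i$. Let $k_f$ be the index of the central slot of frame $f$. If $f$ is working, we write $Y_s=\delta U_s$ on $I_{k_f}$, so that $U_s\sim\zeta^f$. Elsewhere $Y_s=0$. Integrals involving these processes are restricted to $(0,n]$.

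\smallbreak
\textbf{Step 1: interactions between slots of the axes.} Let $s,s'\in H_i$. If they lie in frames of the same kind, set $\Delta(s,s')=\frac12\E|Z_s-Z_{s'}|^2$. If $s$ lies in a working frame and $s'$ in an erasing frame, set $\Delta(s,s')=\Delta(s',s)=\E[|Z_s|-Z_sZ_{s'}]$. In each case $\Delta(s,s')+\E[Z_sZ_{s'}]$ is fixed by the record. Different axes are orthogonal, so these interactions contribute to $\mathcal I$ a constant plus
\[
\mathcal D=\frac\gamma2\sum_i\beta_i^2\iint_{H_i\times H_i}G\,\Delta.
\]
By our assumption on the $\Lambda_i$,
\begin{equation}\label{DELTA}
\Delta(s,s')\ge\tfrac18\Pb(\sgn Z_s\ne\sgn Z_{s'}),\qquad\Delta(s,s')\ge\tfrac{\ell^2}2\Pb(Z_s\ne Z_{s'}),
\end{equation}
where the first inequality always holds and the second holds when both frames are working.

Choose random times $\theta_k$ with law $\omega|_{I_k}$, independent of each other and of $(X,Y)$. For every frame set $Z^f=(Z_{\theta_{k_f+1}},\dots,Z_{\theta_{k_f+d}})$. If $f$ is working, the law $\mu_f$ of $Z^f$ belongs to $\Pi$. We have $G\ge c$ on $I_k\times I_{k'}$ when $k,k'$ are equal or are successive slots of one axis. A union bound along successive slots, together with \eqref{DELTA}, gives
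\begin{equation}\label{CHAIN}
\ell^2\sum_f\|\mu_f-\mu_{f+1}\|\le C\mathcal D,\qquad\iint_{I_k\times I_{k'}}\Pb(\sgn Z_s\ne\sgn Z_{s'})\le C\mathcal D,
\end{equation}
the latter for any two slots $k,k'$ of one axis.

Let $f_*$ be the last frame and $J$ its time interval. As $n$ is a multiple of $2d+1$, the definition of $b_i$ gives
\[
|\hat X_i-b_iZ^{f_*}_i|\le C\lambda^g+C\int_{H_i\cap J}\lambda^{n-s}\,\mathbf 1_{\{Z_s\ne Z_i^{f_*}\}}.
\]
The left-hand side is bounded, so \eqref{CHAIN} yields $\E|\hat X-\pi(Z^{f_*})|^2\le C(\lambda^g+\mathcal D)$. It also yields $\E|\pi(Z^{f_*})-\pi(Z^f)|^2\le C\mathcal D$ for every $f$. Therefore
\begin{equation}\label{READ}
\max_f\W_2^2(\mu,\pi_\#\mu_f)\le C\big(\E|X-\hat X|^2+\mathcal D+\lambda^g\big).
\end{equation}

\smallbreak
\textbf{Step 2: interactions between messages.} Distinct messages are at distance at least $g$, so together these pairs contribute $O(n\lambda^g)$. For $s,s'\in I_{k_f}$ we have $\E[U_s\cdot U_{s'}]\le\int|z|^2\dr\zeta^f$. The pairs within a slot thus contribute at least a constant fixed by the record, with equality if $U$ is constant on each slot.

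\smallbreak
\textbf{Step 3: interactions between a message and the axes.} The message of frame $f$ contributes
\begin{equation}\label{CROSS}
-\gamma\delta\sum_i\beta_i\int_{s\in I_{k_f}}\int_{s'\in H_i}G(s,s')\,\E[(U_s)_i\,Z_{s'}].
\end{equation}
On each side of a free slot, the slots of axis $i$ lie at the distances $i+q(2d+1)$ and $2d+1-i+q(2d+1)$, $q\ge0$. For $s\in I_{k_f}$, integrating over the whole of $H_i$ gives
\[
\beta_i\int_{s'\in H_i}\lambda^{|s-s'|}=\frac{\lambda^d}{1-\lambda^{2d+1}}\int_{s'\in I_{k_f}}\big(\lambda^{s-s'}+\lambda^{s'-s}\big)=:a(s).
\]
The weights $\beta_i$ were chosen so that this does not depend on $i$. We set $\bar a=\gamma\int_{I_{k_f}}a>0$, which does not depend on $f$.

In \eqref{CROSS}, we restrict $s'$ to the time interval $J_f$ of the frame and replace $G$ by $\lambda^{|s-s'|}$. This causes an error $O(\lambda^g)$. We then replace $Z_{s'}$ by $Z_i^f$, which causes an error at most $C\delta r_f$, where
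\[
r_f=\sum_i\int_{s\in I_{k_f+i}}\int_{s'\in H_i\cap J_f}\lambda^{|s-s'|}\,\Pb(Z_s\ne Z_{s'}).
\]
By \eqref{DELTA}, $\sum_fr_f\le C\ell^{-2}\mathcal D$. Finally we extend the integral to the whole of $H_i$, with an error $O(\lambda^g)$. Up to these errors, \eqref{CROSS} equals
\[
-\gamma\delta\int_{I_{k_f}}a(s)\,\E[U_s\cdot Z^f]\ge-\bar a\delta\Cor(\mu_f,\zeta^f).
\]
We choose $c_0$ so small that $C\delta\sum_fr_f\le\mathcal D/2$. The three steps give a number $\mathcal I_0$, fixed by the record, such that
\begin{equation}\label{LOWER}
\mathcal I(X,Y)\ge\mathcal I_0+\frac p2\E|X-\hat X|^2+\frac12\mathcal D-\bar a\delta\sum_f\Cor(\mu_f,\zeta^f)-Cn\lambda^g.
\end{equation}

\smallbreak
\textbf{Step 4: a competitor.} The vector of signs has the same law under all the $\bar\mu_f$. Let $\Xi$ have this law. For each maximal run of working frames, choose a random vector with the corresponding law $\bar\mu_f$ and with signs $\Xi$, and use its coordinates as the $Z_s$ throughout the run. In erasing frames, use the coordinates of $\Xi$. On $I_{k_f}$, take $U_s$ constant and optimally coupled with $Z^f$. Finally take $X=\hat X$.

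Then $r_f=0$. Moreover, $\Delta(s,s')=0$ unless $s$ and $s'$ lie in different runs, in which case $|s-s'|\ge g$. Hence $\mathcal D\le Cn\lambda^g$, and the computations above give
\[
\inf\V^{\bm\eta}\le\mathcal I_0-\bar a\delta\sum_f\Cor(\bar\mu_f,\zeta^f)+Cn\lambda^g.
\]
We subtract this from \eqref{LOWER}, written for a pair with $X\sim\mu$ and $\mathcal I(X,Y)\le\V^{\bm\eta}(\mu)+\lambda^g$. Together with \eqref{CHAIN} and \eqref{READ}, this gives \eqref{RED}.
\end{proof}

\section{Linear constraints from optimal transport}

By Lemma \ref{REDUCTION}, a message $\zeta$ acts on the stored coupling through the penalty $-\Cor(\cdot,\zeta)$. We now construct exponentially many couplings with the same marginals, and messages which exclude any one of them at no cost to the others.

\subsection{A family of couplings}

Let $L\ge1$ be an integer and $\ell=1/(16L)$. We write $z=(x,y)\in\R\times\R^{d-1}$. The set of \emph{rows} is
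\[
\mathcal Y=\big(\mathcal Y_0\cup(-\mathcal Y_0)\big)\times\mathcal Y_0^{d-2},\qquad\mathcal Y_0=\{\tfrac12+4k\ell:0\le k<L\}.
\]
The \emph{mirror} of a row is obtained by changing the sign of its first entry, that is, of $z_2$. We fix a row $y_*$ whose first entry is positive. We consider the following disjoint \emph{cells}, with masses measured in units of $1/(32|\mathcal Y|)$.
\[
\begin{array}{l|l|c}
\text{cell}&\text{points}&\text{mass}\\ \hline
\text{heavy pair of row }y&(-\frac14,y),\ (\frac14,y)&1\\[2pt]
\text{$k$-th light pair of row }y,\ 1\le k\le L&(\frac14+(2k-1)\ell,y),\ (\frac14+2k\ell,y)&4/L\\[2pt]
\text{slack point of row }y&(\frac12,y)&3\\[2pt]
\text{hub of sign $\pm$ of row }y&(\pm\frac34,y)\pm\ell e_2&8\text{ each}\\[2pt]
\text{root of sign }\pm&(\pm1,y_*)&4|\mathcal Y|\text{ each}
\end{array}
\]
The total mass is one. We denote by $\Sigma$ the union of the cells.

A \emph{word} is a set consisting of one point of each light pair, such that mirror rows make opposite choices. Words correspond to the elements of $\{\pm1\}^{L^d}$. Let
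\begin{equation}\label{CODE}
1\le K\le\tfrac12e^{L^d/8}.
\end{equation}
By the first inequality in \eqref{SIGNS}, a greedy choice produces words $A_1,\dots,A_K$, any two of which agree on a fraction between $1/4$ and $3/4$ of the light pairs.

For $\sigma=\pm1$, let $P_\sigma$ be the set of points of the heavy pairs at which $\sgn(z_1z_2)=\sigma$. It contains one point of each heavy pair. Let $\varrho_{j,\sigma}$ be the probability measure which gives each cell its mass, and puts the mass of each pair on its point in $A_j\cup P_\sigma$.

Mirror rows make opposite choices in all pairs, so the marginals $\alpha_1,\dots,\alpha_d$ of $\varrho_{j,\sigma}$ do not depend on $(j,\sigma)$. We use these marginals in Section 4. Then $\Sigma\subset\Lambda$, and the first coordinates of the two points of a pair are consecutive in $\Lambda_1$.

Under any $\mu\in\Pi$, the variables $\sgn z_1$ and $\sgn z_2$ have means $7/32$ and $1/4$, and the other coordinates are positive. With $u(\mu)=\int\sgn(z_1z_2)\,\dr\mu$, it follows that
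\begin{equation}\label{FOUR}
\pi_\#\mu=\sum_{s_1,s_2=\pm1}\frac14\Big(1+\frac{7s_1}{32}+\frac{s_2}4+s_1s_2\,u(\mu)\Big)\delta_{(s_1b_1,s_2b_2,b_3,\dots,b_d)}.
\end{equation}
In $u(\varrho_{j,\sigma})$, the two roots cancel, and so do the light pairs, slack points and hubs of mirror rows. Thus $u(\varrho_{j,\sigma})=\sigma/32$. The measures $\nu_\sigma=\pi_\#\varrho_{j,\sigma}$, $\sigma=\pm1$, are therefore distinct and depend only on $d$ and $\tau$.

\subsection{Construction of the messages}

\begin{lemma}\label{GADGET}
There exist messages $\zeta_0$, $\zeta_j$ and $\zeta_{j,\sigma}$, for $1\le j\le K$ and $\sigma=\pm1$, with at most $CL^d$ atoms each, and functions $F_0$, $F_j$ and $F_{j,\sigma}$ on $\Pi$, such that:
\begin{enumerate}
\item for each index, $F_\bullet+\Cor(\cdot,\zeta_\bullet)$ is constant on $\Pi$;
\item $F_j\ge0$ and $F_0+F_{j,\sigma}\ge0$;
\item $F_0(\varrho_{j,\sigma})=F_j(\varrho_{j,\sigma})=0$, and $F_{j,\sigma}(\varrho_{j',\sigma'})=0$ whenever $(j',\sigma')\ne(j,-\sigma)$;
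\item for all $\mu,\mu'\in\Pi$,
\[
\W_2^2(\pi_\#\mu',\nu_\sigma)\le C\Big(L^6(F_0+F_{j,\sigma})(\mu)+\|\mu-\mu'\|+L^2F_j(\mu')\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All messages have the same form. We take a function $\psi$ which is a sum of functions of one coordinate, a family of sets $Q\subset\Sigma$ with weights $m_Q$ of total one, and affine functions $h_Q$ with $\nabla h_Q\in\Omega$ and $h_Q=\psi$ on $Q$. We set
\[
\zeta=\sum_Qm_Q\,\delta_{\nabla h_Q},\qquad F(\mu)=\min\E\big[(\psi-h_{\mathbf Q})(Z)\big].
\]
The minimum is over the couplings of $Z\sim\mu$ with a random set $\mathbf Q$ of law $(m_Q)$. Since $\int\psi\,\dr\mu$ is constant on $\Pi$, property 1 holds.

\smallbreak
\textbf{Step 1: the messages $\zeta_0$ and $\zeta_j$.} For $\zeta_0$, the sets $Q$ are the cells, weighted by their masses. For $\zeta_j$, we replace each light pair by its point in $A_j$ and keep the weights. We take $\psi(z)=\frac12|z|^2$. For $Q=\{(x^0,y^0),(x^1,y^0)\}$, possibly with $x^0=x^1$, we define $h_Q$ by
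\[
(\psi-h_Q)(x,y)=\tfrac12(x-x^0)(x-x^1)+\tfrac12|y-y^0|^2.
\]
Then $\nabla h_Q$ is the midpoint of $Q$, and $\psi-h_Q\ge\ell^2/2$ on $\Lambda\setminus Q$. Hence $F_0$ and $F_j$ are nonnegative, both vanish at $\varrho_{j,\sigma}$, and
\begin{equation}\label{CONFINE}
F_0(\mu)\ge\tfrac{\ell^2}2\,\mu(\Lambda\setminus\Sigma).
\end{equation}

\smallbreak
\textbf{Step 2: the sets used for $\zeta_{j,\sigma}$.} Let $D=A_j\cup P_{-\sigma}$. The sets $Q$ are now the edges of a graph on $\Sigma$. In each row, with the same unit of mass as before, we join:
\begin{itemize}
\item each point of $D$ to the positive hub, and the other point of its pair to the negative hub, both edges having the mass of the pair as weight;
\item the slack point to each of the two hubs, with weight $3$;
\item each hub to the root of the same sign, with weight $8$.
\end{itemize}
The weights add up to $10+6+16=32$ units per row, as required. Let $T$ be the union of $D$, the positive hubs and the positive root. The edges meeting $T$ weigh $5+3+8=16$ units per row, that is, $1/2$ in total. For every coupling of $Z\sim\mu$ with $\mathbf Q$, we thus have
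\begin{equation}\label{HALL}
\Pb(Z\notin\mathbf Q)\ge\big(\mu(T)-\tfrac12\big)_+.
\end{equation}

We claim that, for $\mu=\varrho_{j',\sigma'}$ with $(j',\sigma')\ne(j,-\sigma)$, some coupling satisfies $Z\in\mathbf Q$ almost surely. Let $q_y\in[0,5]$ be the mass of $D$ in row $y$, and let $\bar q$ be its average over the rows. If $j'\ne j$, the light pairs contribute between $1$ and $3$ to $\bar q$, and the heavy pairs contribute $0$ or $1$. If $(j',\sigma')=(j,\sigma)$, then $\bar q=4$. In both cases $t=4-\bar q\in[0,3]$.

We share the weight of each edge between its endpoints. Each point of a pair takes its mass from its only edge. Each slack point takes $t$ from its positive edge and $3-t$ from its negative edge. This leaves $q_y+t$ for the negative hub of row $y$, and $8-q_y-t$ for the positive hub. Both amounts lie in $[0,8]$. Each hub completes its mass to $8$ from its root edge, and so leaves to the root the amount it has just received. The average of $q_y+t$ is $4$, so each root receives exactly its mass $4|\mathcal Y|$. This proves the claim.

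\smallbreak
\textbf{Step 3: the affine functions used for $\zeta_{j,\sigma}$.} We start from the anisotropic function
\[
\psi(x,y)=\frac{\ell^2}8x^2+\frac12|y|^2.
\]
We show that each edge $Q$ has an affine function $h_Q$ such that
\begin{equation}\label{GAP}
\psi-h_Q=0\ \text{ on }Q,\qquad\psi-h_Q\ge\ell^4/8\ \text{ on }\Sigma\setminus Q.
\end{equation}
Note that $\psi(z-z^0)\ge\ell^4/8$ for distinct points $z,z^0$ of $\Sigma$.

Suppose that $Q$ joins a slack point or a point of a pair, $z^0=(x^0,y^0)$, to the hub $z^1$ of sign $\pm$ of its row. We set
\[
(\psi-h_Q)(z)=\psi(z-z^0)\mp\vartheta\,(z_2-z_2^0),\qquad\vartheta=\psi(z^1-z^0)/\ell.
\]
This vanishes on $Q$. Since $|z_1^1-x^0|\le5/4$, we have $\ell/2\le\vartheta\le3\ell/4$. The last term is zero at the points with $y=y^0$ and positive at the other hub of the row. Every remaining point of $\Sigma$ has $r=|y-y^0|\ge3\ell$, and there $\psi-h_Q\ge r(r/2-3\ell/4)\ge\ell^2$.

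Suppose next that $Q$ joins a hub $z^0$ of sign $\pm$ to its root $z^1$. We set
\[
(\psi-h_Q)(z)=\psi(z-z^0)\mp4\psi(z^1-z^0)\,(z_1-z_1^0).
\]
This vanishes on $Q$, and the last term is nonnegative on $\Sigma\setminus\{z^1\}$. This proves \eqref{GAP}.

In both cases $|\nabla h_Q|\le C_1$ and $|\psi-h_Q|\le C_1$ on $\Omega$, where $C_1$ depends only on $d$. Hence $\psi-h_Q\ge\frac{\ell^4}8\mathbf 1_{\Lambda\setminus Q}-(C_1+1)\mathbf 1_{\Lambda\setminus\Sigma}$ on $\Lambda$. We multiply $\psi$ and all the $h_Q$ by $\ell^2/(2C_1+2)$, which brings the gradients into $\Omega$, and we use the result to define $\zeta_{j,\sigma}$ and $F_{j,\sigma}$. By \eqref{CONFINE} and \eqref{HALL},
\begin{equation}\label{HALFSPACE}
(F_0+F_{j,\sigma})(\mu)\ge c\,\ell^6\big(\mu(T)-\tfrac12\big)_+\qquad\text{for all }\mu\in\Pi.
\end{equation}
This completes property 2. Property 3 follows from \eqref{GAP} and the claim of Step 2.

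\smallbreak
\textbf{Step 4: proof of property 4.} Take a coupling which realizes $F_j(\mu')$. On the event $Z\notin\mathbf Q$, replace $Z$ by a point of $\mathbf Q$. The resulting law $\mu''$ satisfies $\|\mu'-\mu''\|\le2\ell^{-2}F_j(\mu')$. It gives each heavy pair its mass, and it agrees with $\varrho_{j,\sigma}$ outside the heavy pairs. Therefore
\[
\mu''(T)=\tfrac18+\tfrac14+\tfrac18+\mu''(P_{-\sigma}),\qquad\sigma u(\mu'')=\tfrac1{32}-2\mu''(P_{-\sigma}).
\]
We deduce that
\[
\big|u(\mu')-\tfrac\sigma{32}\big|\le2\|\mu'-\mu''\|+2\big(\mu''(T)-\tfrac12\big)\le4\|\mu'-\mu''\|+2\|\mu-\mu'\|+2\big(\mu(T)-\tfrac12\big)_+.
\]
By \eqref{FOUR}, $\W_2^2(\pi_\#\mu',\nu_\sigma)\le C\|\pi_\#\mu'-\nu_\sigma\|\le C|u(\mu')-\sigma/32|$. We conclude with \eqref{HALFSPACE}.
\end{proof}

\section{Proof of the lower bounds}

\subsection{Writing and reading}

We fix $\delta=\min\{1,c_0,c_1/(4d\bar a)\}\,\ell^2$. For $\xi\in\{\pm1\}^K$ and $1\le j\le K$, we define two records.
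\begin{itemize}
\item $\mathrm{Write}(\xi)$ consists, for $i=1,\dots,K$ in turn, of $L^6$ copies of the following couple of working frames: one with message $\zeta_0$, then one with message $\zeta_{i,\xi_i}$.
\item $\mathrm{Read}(j)$ consists of $L^6$ working frames with message $\zeta_j$, followed by one erasing frame.
\end{itemize}
A \emph{round} is a record $\mathrm{Write}(\xi)\,\mathrm{Read}(j)$. Its first part excludes the couplings $\varrho_{i,-\xi_i}$, and its second part asks for the word $A_j$. Among our couplings, only $\varrho_{j,\xi_j}$ satisfies both. A single round favours $\nu_{\xi_j}$ by an energy of order $L^{-2}$. The erasing frame releases the word and preserves the signs, so the effects of successive rounds add up.

\begin{prop}\label{ROUNDS}
Assume that \eqref{CODE} holds and that $1\le R\le L^2$. Let $\bm\eta$ consist of the rounds $\mathrm{Write}(\xi^r)\,\mathrm{Read}(j_r)$, $r=1,\dots,R$, so that its length is
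\begin{equation}\label{LENGTH}
n=R\big((2K+1)L^6+1\big)(2g+1)(2d+1).
\end{equation}
If $\xi^r_{j_r}=\sigma$ for every $r$, then
\[
\Vb^{\bm\eta}(\mu)\ge c\,\frac R{L^2}\,\W_2^2(\mu,\nu_\sigma)-Cn\lambda^g\qquad\text{for all }\mu\in\Pro.
\]
\end{prop}

\begin{proof}
We apply Lemma \ref{REDUCTION} with $\bar\mu_f=\varrho_{j_r,\sigma}$ throughout round $r$. For every $i$ we have $(j_r,\sigma)\ne(i,-\xi_i^r)$. By Lemma \ref{GADGET}, the function $F$ attached to the message of frame $f$ thus vanishes at $\bar\mu_f$, and
\[
\Cor(\bar\mu_f,\zeta^f)-\Cor(\mu_f,\zeta^f)=F(\mu_f).
\]
In each couple $(f,f+1)$ of a writing part, we replace $F_0(\mu_f)$ by $F_0(\mu_{f+1})$. By \eqref{CORLIP} and the choice of $\delta$, this uses up at most half of the total variation term in \eqref{RED}. The contribution of each couple and of each reading frame is then nonnegative.

Fix a round $r$. Among the $L^6$ couples with index $j_r$, choose one which minimizes $(F_0+F_{j_r,\sigma})(\mu_{f+1})$, and set $\mu^r=\mu_{f+1}$. Among the $L^6$ working frames of the reading part, choose one which minimizes $F_{j_r}(\mu_f)$, and set $\tilde\mu^r=\mu_f$. All frames between these two are working. The round therefore contributes to the two sums in \eqref{RED} at least
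\[
c\,\ell^2\Big(L^6(F_0+F_{j_r,\sigma})(\mu^r)+\|\mu^r-\tilde\mu^r\|+L^6F_{j_r}(\tilde\mu^r)\Big)\ge\frac c{L^2}\W_2^2(\pi_\#\tilde\mu^r,\nu_\sigma).
\]
Bounding the maximum in \eqref{RED} from below by an average, we obtain
\[
\Vb^{\bm\eta}(\mu)+Cn\lambda^g\ge c\sum_{r=1}^R\Big(\frac1R\W_2^2(\mu,\pi_\#\tilde\mu^r)+\frac1{L^2}\W_2^2(\pi_\#\tilde\mu^r,\nu_\sigma)\Big).
\]
Since $R\le L^2$, the triangle inequality gives the result.
\end{proof}

\subsection{The entropy of the value functions}

\begin{proof}[Proof of the lower bound in Theorem \ref{ENTROPY} for $d\ge2$]
Take $R=1$ and $K=\lfloor\frac12e^{L^d/8}\rfloor$. Suppose that, for some $\xi\ne\xi'$, the normalized value functions of $\mathrm{Write}(\xi)$ and $\mathrm{Write}(\xi')$ lie in one ball of radius $\varepsilon$. Choose $j$ with $\xi_j\ne\xi'_j$, and append $\mathrm{Read}(j)$ to both records to obtain $\bm\eta$ and $\bm\eta'$. By \eqref{OSC} and Lemma \ref{NONEXP}, a minimizer $\hat\mu\in\PO$ of $\V^{\bm\eta}$ satisfies $\Vb^{\bm\eta'}(\hat\mu)\le4\varepsilon$. Applying Proposition \ref{ROUNDS} to both records and adding, we get
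\[
4\varepsilon+Cn\lambda^g\ge\frac c{L^2}\big(\W_2^2(\hat\mu,\nu_{1})+\W_2^2(\hat\mu,\nu_{-1})\big)\ge\frac{c_2}{L^2},
\]
where $c_2>0$ depends only on $d$ and $\tau$.

Now choose $L=\lfloor(c_2/(8\varepsilon))^{1/2}\rfloor$, and then $g$ so large that $Cn\lambda^g<4\varepsilon$, which is possible by \eqref{LENGTH}. The inequality above then fails. Hence no ball contains two of these $2^K$ functions, and $\mathcal H(\varepsilon)\ge K\ge\exp(c\,\varepsilon^{-d/2})$ for small $\varepsilon$.
\end{proof}

\subsection{The memory of a recursive filter}

We need the following standard bound for the index problem, and include its short proof.

\begin{lemma}\label{INDEX}
Let $\xi$ and $j$ be independent and uniform on $\{\pm1\}^K$ and $\{1,\dots,K\}$. For any map $\varphi:\{\pm1\}^K\to\{0,1\}^S$, the laws of $(\varphi(\xi),j)$ given $\xi_j=1$ and given $\xi_j=-1$ are at total variation distance at most $\sqrt{2S\log2/K}$.
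\end{lemma}

\begin{proof}
The distance equals $\frac1K\sum_{m,i}\big|\E[\xi_i\mathbf 1_{\{\varphi(\xi)=m\}}]\big|$. For suitable $w_m\in\{\pm1\}^K$, this is $\frac1K\E[\xi\cdot w_{\varphi(\xi)}]\le\frac1K\E\max_m\xi\cdot w_m$. We conclude by \eqref{SIGNS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MEMORY} for $d\ge2$]
Given a large $n$, we set
\[
L=\big\lceil(8\log(2n))^{1/d}\big\rceil,\qquad R=L^2,\qquad g=\Big\lceil\frac{2\log n}{\log(1/\lambda)}\Big\rceil.
\]
Let $K$ be the largest integer for which the right-hand side of \eqref{LENGTH} is at most $n$. Then $K\le n$, so \eqref{CODE} holds, and $K\ge c\,n/(L^8\log n)$.

Draw $\sigma$ uniformly in $\{\pm1\}$. Given $\sigma$, draw independent pairs $(\xi^r,j_r)$, $1\le r\le R$, each uniform subject to $\xi^r_{j_r}=\sigma$. Form the record of Proposition \ref{ROUNDS}, and bring its length to $n$ by adding copies of $\delta_0$ at the beginning. Its measures have at most $CL^d\le C\log n$ atoms, and
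\[
\Vb^{\bm\eta}(\mu)\ge c\,\W_2^2(\mu,\nu_\sigma)-C/n.
\]
Every $\varepsilon_0$-estimate thus lies within $\varepsilon_0+C(\varepsilon_0+1/n)^{1/2}$ of $\nu_\sigma$. The measures $\nu_{\pm1}$ are fixed and distinct. If $\varepsilon_0$ is small and $n$ is large, in terms of $d$ and $\tau$ only, an $\varepsilon_0$-estimate is strictly closer to $\nu_\sigma$ than to $\nu_{-\sigma}$.

By averaging over the randomized filter, we find a deterministic filter with $S$ bits from whose final state $\sigma$ can be guessed with probability at least $2/3$. The laws of $M_n$ given $\sigma=1$ and given $\sigma=-1$ are then at total variation distance at least $1/3$.

On the other hand, given $\sigma$, the states of the filter at the ends of the rounds form a Markov chain, whose initial state does not depend on $\sigma$. Fix the state at the beginning of round $r$. The state after the writing part is a function $\varphi(\xi^r)$, and the state at the end of the round is a function of $(\varphi(\xi^r),j_r)$. By Lemma \ref{INDEX}, the transition kernels for the two values of $\sigma$ differ by at most $\sqrt{2S\log2/K}$ at every state. Summing over the rounds gives
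\[
\frac13\le R\sqrt{\frac{2S\log2}K},\qquad\text{so that}\qquad S\ge\frac K{13L^4}\ge\frac{c\,n}{L^{12}\log n}\ge\frac{c\,n}{(\log n)^{1+12/d}}.\qedhere
\]
\end{proof}

\begin{remark}
In model (C), the jumps of the observations play no role. Let $\chi(s)=\sin^2(\pi s)$, and observe instead $\rho^{\mathrm{obs}}(t)=(\chi(t/\tau)\,\id)_\#\eta_{\lceil t/\tau\rceil}$. This curve is Lipschitz for $\W_2$, with a constant depending only on $d$ and $\tau$. Up to an additive constant, Lemma \ref{LAGRANGE} holds with $(\omega,\gamma,\kappa)$ replaced by $(2\chi\,\dr s,\gamma/4,\kappa/2)$, and Lemma \ref{NONEXP} is unchanged. Section 4 uses only that $\omega$ is periodic with unit mass on each slot. Both lower bounds therefore persist for these uniformly Lipschitz observations.
\end{remark}

\section{Conclusion and perspectives}

In the setting studied here, the Mortensen observer of \cite{Mor26} is a Kalman filter on quantile functions when $d=1$. No comparable reduction exists when $d\ge2$. Any representation of the value function which is accurate to $\varepsilon$ for all records needs $\exp(c\,\varepsilon^{-d/2})$ bits. Any recursive method which guarantees a small fixed accuracy needs memory almost linear in the horizon. This applies in particular to particle methods, entropic regularization and moving-horizon estimators, as soon as their state is stored with finite precision.

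These are worst-case statements. Our observations are atomic and oscillate with an amplitude of order one, and our constants depend on $\tau$. We prove nothing about observations with uniformly bounded densities or about random observations, and algorithms with small memory must rely on some such additional assumption. It would also be interesting to know whether the lower bound persists for measures with a bounded number of atoms, and to find the exact power of the logarithm in Theorem \ref{MEMORY}.

\begin{thebibliography}{BRS26}

\bibitem[AS15]{AS15} P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{Algorithmica} 72 (2015).

\bibitem[AC11]{AC11} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43 (2011).

\bibitem[AB21]{AB21} J. M. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. \emph{J. Mach. Learn. Res.} 22 (2021).

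\bibitem[AB22]{AB22} J. M. Altschuler and E. Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} 4 (2022).

\bibitem[AGS08]{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.

\bibitem[ACN16]{ACN16} F. Ancona, P. Cannarsa and K. T. Nguyen. Quantitative compactness estimates for Hamilton-Jacobi equations. \emph{Arch. Ration. Mech. Anal.} 219 (2016).

\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[BRS26]{BRS26} T. Breiten, J. Ramme and J. Schr\"oder. Approximations of the Mortensen observer using higher order extended Kalman filters. arXiv:2604.25643 (2026).

\bibitem[Bro76]{Bro76} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17 (1976).

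\bibitem[CM84]{CM84} M. Chaleyat-Maurel and D. Michel. Des r\'esultats de non existence de filtre de dimension finie. \emph{Stochastics} 13 (1984).

\bibitem[Fan53]{Fan53} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39 (1953).

\bibitem[FM00]{FM00} W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.} 38 (2000).

\bibitem[GS98]{GS98} W. Gangbo and A. \'Swi\k{e}ch. Optimal maps for the multidimensional Monge-Kantorovich problem. \emph{Comm. Pure Appl. Math.} 51 (1998).

\bibitem[HMS83]{HMS83} M. Hazewinkel, S. I. Marcus and H. J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. \emph{Systems Control Lett.} 3 (1983).

\bibitem[KB61]{KB61} R. E. Kalman and R. S. Bucy. New results in linear filtering and prediction theory. \emph{J. Basic Eng.} 83 (1961).

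\bibitem[KNR99]{KNR99} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity} 8 (1999).

\bibitem[Moi18]{Moi18} P. Moireau. A discrete-time optimal filtering approach for non-linear systems as a stable discretization of the Mortensen observer. \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

\bibitem[Mor26]{Mor26} M. Morange. The Mortensen observer on the space of probability measures. arXiv:2606.23034 (2026).

\bibitem[Mor68]{Mor68} R. E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.} 2 (1968).

\bibitem[Pas13]{Pas13} B. Pass. Optimal transportation with infinitely many marginals. \emph{J. Funct. Anal.} 264 (2013).

\bibitem[Vil09]{Vil09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wil04]{Wil04} J. C. Willems. Deterministic least squares filtering. \emph{J. Econometrics} 118 (2004).

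\end{thebibliography}
\end{document}
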